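# Nearly Tight Hardness of List-Decodable Linear Regression from Learning with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the time complexity of list-decodable linear regression with Gaussian covariates of unknown covariance, up to logarithmic factors in the exponent, assuming exponential hardness of Learning with Errors (LWE). In this problem an $\alpha$-fraction of the samples satisfy $y=\langle x,\beta^*\rangle+\xi$, where $x\sim N(0,\Sigma)$ is $d$-dimensional, $\frac12 I\preceq\Sigma\preceq I$, and $\xi$ is small Gaussian noise. The other samples are arbitrary. The goal is to output a list that contains a vector close to $\beta^*$. Known algorithms take time $d^{\mathrm{poly}(1/\alpha)}$, and the known lower bound $d^{\Omega(1/\sqrt\alpha)}$ applies only to restricted models of computation.

We show that every algorithm, whatever its sample size and list size, needs time $d^{\tilde\Omega(1/\alpha^2)}$, where $\tilde\Omega$ hides factors $\log(1/\alpha)$ and $\log\log d$. The bound is superpolynomial already for $\alpha=1/\log\log d$, and it excludes running time $2^{\mathrm{poly}(1/\alpha)}\mathrm{poly}(d)$. We complement it with an algorithm that outputs $O(1/\alpha)$ vectors in time $(d/\alpha)^{O(1/\alpha^2)}$. For identity covariance we prove the lower bound $\exp(\tilde\Omega(\sqrt{\log d}/\alpha))$.

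Earlier reductions from LWE to problems with Gaussian inputs lose a factor $\log d$ in the exponent, because they smooth all $d$ coordinates at once. We repair the coordinates one at a time, and count as outliers only the samples in which a repair touches the support of a sparse secret.

## 1 Introduction

In linear regression we observe pairs $(x_i,y_i)$ with $y_i=\langle x_i,\beta^*\rangle+\xi_i$ and want to estimate $\beta^*\in\mathbb R^d$. If only a fraction $\alpha<1/2$ of the pairs follow this model, then $\beta^*$ is not identifiable, since the outliers can imitate other regression vectors. In *list-decodable* learning [BBV08, CSV17] the estimator may therefore return several candidates, one of which must be accurate. For Gaussian covariates this task is statistically easy: $O(d/\alpha^3)$ samples suffice for a list of size $O(1/\alpha)$ [DKPPS21].

The first efficient algorithms for constant $\alpha$ are due to Karmalkar, Klivans and Kothari [KKK19] and to Raghavendra and Yau [RY20]. They use sum-of-squares certificates of anti-concentration. The exponent of $d$ in their running times is $O(1/\alpha^8)$; see [DKPPS21, Table 1]. Certificates of lower degree were given in [BK21], but the exponent remains polynomial in $1/\alpha$.

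Diakonikolas, Kane, Pensia, Pittas and Stewart [DKPPS21] asked for the complexity of this problem. They proved a lower bound of $d^{\Omega(1/\sqrt\alpha)}$ for Statistical Query (SQ) algorithms and low-degree tests. Such bounds do not cover all algorithms. This matters when the noise is small, since lattice basis reduction solves some nearly noiseless Gaussian problems that are hard in restricted models [DK22, ZSWB22].

Another line of work derives hardness of Gaussian learning problems from lattice problems and from LWE [BRST21, GVV22, Tie23, DKR23]. It produces samples whose label is approximately $\gamma\langle x,v\rangle \bmod 1$ for a hidden unit vector $v$. The smallest frequencies are obtained with $k$-sparse $v$, and require $\gamma\gtrsim\sqrt{k\log d}$ [GVV22, DKR23]. Exhaustive search solves these instances in time $2^{O(\gamma^2)}\mathrm{poly}(d)$. As we will see, frequency $\gamma$ corresponds to inlier fraction $\alpha\approx1/\gamma$. So these instances are consistent with an algorithm of running time $2^{O(1/\alpha^2)}\mathrm{poly}(d)$.

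This leaves two questions. Is time $d^{\mathrm{poly}(1/\alpha)}$ necessary for all algorithms? If so, what is the right polynomial? To our knowledge, no reduction from a standard hardness assumption to this problem was known.

### 1.1 Results

Logarithms are natural, $\mathbb T=\mathbb R/\mathbb Z$, and $\|\cdot\|$ is the Euclidean norm. We write $\mathcal D(\beta,\Sigma,\sigma)$ for the law of $(x,\langle x,\beta\rangle+\xi)$, where $x\sim N(0,\Sigma)$ and $\xi\sim N(0,\sigma^2)$ are independent.

**Definition 1.1 (List-decodable linear regression).** An algorithm is given $\alpha$, $\sigma$, and independent samples from
$$\alpha\,\mathcal D(\beta^*,\Sigma,\sigma)+(1-\alpha)\,\mathcal N .$$
Here $\|\beta^*\|\le1$, the covariance $\frac12I\preceq\Sigma\preceq I$, and the distribution $\mathcal N$ are unknown. With probability at least $2/3$, the algorithm must output a list containing some $\hat\beta$ with $\|\hat\beta-\beta^*\|\le1/4$.

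The sample size and the list size are limited only by the running time, which is at least $d$. Lower bounds for this model carry over, up to a constant factor in $\alpha$, to the model where the outliers are chosen after seeing the inliers.

**Definition 1.2 (LWE [Reg09]).** In $\mathrm{LWE}(\ell,q,\tau)$, a secret $c\in\mathbb Z_q^\ell$ is drawn uniformly. The task is to distinguish independent samples
$$\big(b,\ \langle b,c\rangle/q+e \bmod 1\big),\qquad b\sim\mathrm{Unif}(\mathbb Z_q^\ell),\quad e\sim N(0,\tau^2),$$
from uniform samples in $\mathbb Z_q^\ell\times\mathbb T$.

**Assumption 1.3 (Exponential hardness of LWE).** For every $\kappa$ there is $c_\kappa>0$ such that the following holds for all large $\ell$, all primes $q\le\ell^\kappa$, and all $\tau\ge\sqrt\ell/q$. No (possibly non-uniform) algorithm with running time $2^{c_\kappa\ell}$ solves $\mathrm{LWE}(\ell,q,\tau)$ with advantage $2^{-c_\kappa\ell}$.

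These parameters are in the range of Regev's quantum reduction from worst-case lattice problems with polynomial approximation factors [Reg09]. The best known algorithms take time $2^{\Omega(\ell)}$. As usual, we describe the reductions with real arithmetic. Every distribution that we sample is explicit and can be sampled to $P$ bits of accuracy with overhead polynomial in $P$.

#### 1.1.1 Unknown covariance

Throughout the paper, $M=(\log d)/\alpha$.

**Theorem 1.4.** *Suppose that Assumption 1.3 holds. For every $C\ge1$ there is $c>0$ such that the following is true for all large $d$. If $d^{-0.49}\le\alpha\le1/20$ and $M^{-C}\le\sigma\le1/2$, then every algorithm for list-decodable linear regression has running time at least*
$$d^{\,c/(\alpha^2\log(1/\alpha)\log M)}.$$

Compared with [DKPPS21], this bound holds for all algorithms, and its exponent is nearly $1/\alpha^2$ instead of $1/\sqrt\alpha$. Their bound is unconditional within its model and holds for $\Sigma=I$, a case that we treat in Theorem 1.7. A restriction such as $\alpha\ge d^{-0.49}$ is needed, since brute force takes time $2^{\tilde O(d)}$.

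Theorem 1.4 forces any algorithm with a fixed polynomial dependence on $d$ to be doubly exponential in $1/\alpha$.

**Corollary 1.5.** *Suppose that Assumption 1.3 holds, and let $\sigma=\alpha^3$. If list-decodable linear regression can be solved in time $f(\alpha)\,d^A$ for a constant $A\ge1$, then for all small $\alpha$,*
$$f(\alpha)\ge\exp\exp\Big(\Omega_A\Big(\frac1{\alpha^2\log(1/\alpha)}\Big)\Big).$$

*Proof.* Apply Theorem 1.4 with $C=3$ and the largest $d$ such that $\log\log d\le c/(4A\alpha^2\log(1/\alpha))$. For small $\alpha$ we have $\log M\le2\log\log d$. Hence $f(\alpha)d^A\ge d^{2A}$. ∎

**Remark 1.6.** Polynomial hardness of LWE already excludes time $\mathrm{poly}(d,1/\alpha)$: take $\alpha=d^{-0.49}$ in the proof. At the other extreme, the factor $\log M$ makes Theorem 1.4 vacuous when $\alpha$ is fixed and $d\to\infty$. This factor arises only in passing from LWE to LWE with a $k$-sparse secret (Definition A.1). If one assumes directly that the sparse problem needs time $d^{\Omega(k)}$, then Lemma B.3 gives the bound $d^{\Omega(1/(\alpha^2\log(1/\alpha)))}$ for every fixed small $\alpha$.

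#### 1.1.2 Identity covariance

When $\Sigma=I$ is known, we obtain a weaker bound.

**Theorem 1.7.** *Under the hypotheses of Theorem 1.4, suppose also that $\alpha\le1/\sqrt{\log d}$. Then every algorithm for list-decodable linear regression with $\Sigma=I$ has running time at least*
$$\exp\Big(\frac{c\sqrt{\log d}}{\alpha\log M}\Big).$$

This is superpolynomial for $\alpha\le(\log d)^{-0.51}$. For $\alpha\le(\log d)^{-1.01}$ it also exceeds the SQ bound $d^{\Omega(1/\sqrt\alpha)}$.

**Remark 1.8.** The full bound of Theorem 1.4 holds for $\Sigma=I$ if the adversary may choose which labels to keep, even when all covariates are clean. In that model $(x,y^*)\sim\mathcal D(\beta^*,I,\sigma)$, and we observe $(x,y)$ with $\Pr[y=y^*]\ge\alpha$. See Section B.3.

#### 1.1.3 A matching algorithm

The exponent in Theorem 1.4 is optimal up to the factor $\log(1/\alpha)\log M$.

**Theorem 1.9.** *There is an absolute constant $c>0$ such that for $\sigma\le c\alpha^2$, list-decodable linear regression can be solved in time $(d/\alpha)^{O(1/\alpha^2)}$ with a list of size at most $4/\alpha$.*

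This theorem is unconditional. Its proof is a streamlined version of the method of [KKK19, RY20].

## 2 Techniques

The reduction passes through the following *sparse sum* problem. A set $S\subseteq[d]$ of size $k$ is hidden. We observe uniform vectors $a\in\mathbb T^d$ together with $u\approx\sum_{j\in S}a_j \bmod 1$, and we want to estimate $v=\mathbf 1_S/\sqrt k$.

**From LWE to sparse sums.** Hardness of LWE with sparse secrets was shown in [GVV22]. We give a short proof of the list version that we need. It uses the lossy-mode argument of [GKPV10], together with a decomposition of the noise in the spirit of [BD20].

Replace each coordinate $a_j$ by an LWE sample with its own secret $c_j\in\mathbb Z_q^\ell$. An efficient algorithm cannot notice the change. We add an extra Gaussian to $a$ and subtract it when computing $u$, which makes the errors in $a$ and $u$ independent. (This is Gaussian cloning [BBH18].) The data now depend on $S$ only through $\sum_{j\in S}c_j$, which takes at most $q^\ell$ values. If $\ell\log q\ll k\log d$, this is too little information to locate $S$.

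**From the torus to Gaussian covariates.** The natural way to obtain a Gaussian $x_j$ is to sample it conditionally on $\lambda x_j\equiv a_j \pmod 1$. Then $u\approx\gamma\langle x,v\rangle\bmod1$ with $\gamma=\lambda\sqrt k$. However, $\lambda Z\bmod1$ is not exactly uniform for $Z\sim N(0,1)$, so each coordinate is off by $e^{-\Theta(\lambda^2)}$. To control $d$ coordinates at once, one needs $\lambda\gtrsim\sqrt{\log d}$. For much smaller $\lambda$, the law of $x$ is nearly singular to the Gaussian, so these errors cannot be charged to the outliers.

We make every coordinate exactly Gaussian. With probability $\delta$, we discard $a_j$ and replace it by a value drawn from the missing part of the distribution. Almost every sample then has many replaced coordinates. But $u$ involves only the coordinates in $S$, so the relation between $x$ and $u$ survives unless one of these $k$ coordinates was replaced. It suffices to take $\delta=1/(4k)$, which permits $\lambda=\sqrt{\log 2k}$ for every $d$. We cannot tell which samples are spoiled, and we count them as outliers. Liu and Novikov [LN24] use the same accounting, over an unknown support, to analyze the truncation of heavy-tailed designs.

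**From periodic labels to linear labels.** The value $u$ determines the true response $y^*\approx\langle x,v\rangle$ modulo $1/\gamma$. We guess $y$ in this coset with probability proportional to $e^{-y^2/2}$. The guess is right with probability $\Theta(1/\gamma)$. Reweighting a Gaussian linear model by $e^{-y^2/2}$ gives another Gaussian linear model, whose covariance is about $I-\frac12vv^\top$. So the output contains exact inliers with weight $\alpha\approx1/\sqrt{k\log k}$. Covariances of this form also appear in the SQ bounds of [DKS19].

To keep $\Sigma=I$, we instead guess $y$ uniformly from a window. The window must be wide enough that the algorithm never notices the missing tails, and this is why Theorem 1.7 is weaker.

**The algorithm.** We use a polynomial $p$ of degree $O(1/\alpha^2)$ that has a spike of width $O(\alpha)$ at zero. A semidefinite program finds a pseudo-distribution over $\beta$ that covers as many samples as possible, where sample $i$ is scored by $p(\langle x_i,\beta\rangle-y_i)^2$. By optimality it covers the inliers, so it has mass $\Omega(\alpha)$ near $\beta^*$. Its second moment matrix then reveals a subspace of dimension $O(1/\alpha)$ that nearly contains $\beta^*$. The polynomials involve only the $d$ variables $\beta$, so the number of samples is not raised to the degree.

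## 3 Future Work

Our bounds for unknown covariance differ by a factor $\log(1/\alpha)\log M$ in the exponent. It would be interesting to remove the dependence on $\log\log d$ under a standard assumption. This would exclude time $f(\alpha)\,\mathrm{poly}(d)$ for every function $f$.

For identity covariance in the model of Definition 1.1, we obtain no hardness when $\alpha\ge1/\sqrt{\log d}$. Our reduction also needs $\sigma>0$, so it does not cover exactly noiseless labels.

## References

- [BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.
- [BBV08] M.-F. Balcan, A. Blum, S. Vempala. A discriminative framework for clustering via similarity functions. STOC 2008.
- [BD20] Z. Brakerski, N. Döttling. Hardness of LWE on general entropic distributions. EUROCRYPT 2020.
- [BK21] A. Bakshi, P. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. SODA 2021.
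- [BRST21] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.
- [CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.
- [DK22] I. Diakonikolas, D. Kane. Non-Gaussian component analysis via lattice basis reduction. COLT 2022.
- [DKPPS21] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, A. Stewart. Statistical query lower bounds for list-decodable linear regression. NeurIPS 2021. arXiv:2106.09689.
- [DKR23] I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. ICML 2023.
- [DKS19] I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA 2019.
- [GKPV10] S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. ICS 2010.
- [GVV22] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS 2022.
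- [KKK19] S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. NeurIPS 2019.
- [LN24] C.-H. Liu, G. Novikov. Robust sparse regression with non-isotropic designs. 2024.
- [Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.
- [RY20] P. Raghavendra, M. Yau. List decodable learning via sum of squares. SODA 2020.
- [Tie23] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT 2023.
- [ZSWB22] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT 2022.

## A Hardness of Sparse Sums

Let $1\le k\le d^{0.98}/5$. Fix $k$ disjoint blocks in $[d]$, each of size $B=\lfloor d/k\rfloor\ge4d^{0.02}$. A *transversal* is a set $S$ that consists of one element from each block. We write $v_S=\mathbf 1_S/\sqrt k$.

**Definition A.1 (Sparse sums).** A sample with hidden transversal $S$ and noise level $\nu$ is a pair $(a,u)$, where $a$ is uniform in $\mathbb T^d$ and
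$$u=\sum_{j\in S}a_j+\zeta\bmod1$$
for an independent $\zeta\sim N(0,\nu^2)$. A list of vectors *hits* $S$ if it contains some $w$ with $\|w-v_S\|\le1/2$. An algorithm *solves* the problem if, for every $S$, it outputs a list that hits $S$ with probability at least $1/2$.

**Lemma A.2.** *For every $w\in\mathbb R^d$ and a uniformly random transversal $S$,*
$$\Pr\big[\|w-v_S\|\le1/2\big]\le d^{-k/100}.$$

*Proof.* Let $\hat S$ pick a largest coordinate of $w$ in each block. Suppose that in some block $S$ picks $j$ and $\hat S$ picks $j'\ne j$. Since $w_{j'}\ge w_j$, this block contributes at least
$$(k^{-1/2}-w_j)^2+w_{j'}^2\ \ge\ \tfrac12\big(k^{-1/2}-w_j+w_{j'}\big)^2\ \ge\ \frac1{2k}$$
to $\|w-v_S\|^2$. So if $\|w-v_S\|\le1/2$, then $S$ agrees with $\hat S$ in at least $k/2$ blocks. This has probability at most $2^kB^{-k/2}\le d^{-k/100}$. ∎

**Proposition A.3.** *Let $q\ge4$ and $\ell\ge1$ satisfy $300\,\ell\log q\le k\log d$. Suppose that an algorithm solves the sparse sum problem with noise level $\nu$ in time $T$, with a list of size at most $2^\ell$. Then $\mathrm{LWE}(\ell,q,\tau)$ with $\tau=\nu/(2\sqrt k)$ can be solved in time $\mathrm{poly}(T,d)$ with advantage at least $1/(3d)$.*

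*Proof.* We first distinguish two sources of samples $(b,a')$, where $b$ is uniform in $\mathbb Z_q^\ell$ and $a'\in\mathbb T^d$.

- In the *uniform* source, $a'$ is uniform and independent of $b$.
- In the *structured* source, secrets $c_1,\dots,c_d\in\mathbb Z_q^\ell$ are drawn uniformly once. Each sample has $a'_j=\langle b,c_j\rangle/q+e'_j\bmod 1$, with $e'\sim N(0,\tau^2I)$.

The distinguisher draws a uniform transversal $S$. For each sample it draws $e''\sim N(0,\tau^2I)$ and gives the algorithm
$$a=a'+e''\bmod1,\qquad u=\sum_{j\in S}(a'_j-e''_j)\bmod1 .$$
It stops the algorithm after time $T$ and keeps at most $2^\ell$ output vectors. It accepts if this list hits $S$.

Consider the uniform source. Then $a$ is uniform and independent of $e''$, and
$$u=\sum_{j\in S}a_j-2\sum_{j\in S}e''_j \bmod 1.$$
The noise has variance $4k\tau^2=\nu^2$. So the algorithm receives a valid instance, and we accept with probability at least $1/2$.

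Consider the structured source, and let $c_S=\sum_{j\in S}c_j$. Then, modulo $1$,
$$a_j=\frac{\langle b,c_j\rangle}q+(e'_j+e''_j),\qquad u=\frac{\langle b,c_S\rangle}q+\sum_{j\in S}(e'_j-e''_j).$$
The Gaussian vectors $e'+e''$ and $e'-e''$ are independent. So the last sum is independent of $(b,a)$, and its law is $N(0,2k\tau^2)$ for every $S$.

Fix $c_1,\dots,c_d$. We have shown that the law of the algorithm's input depends on $S$ only through $c_S$. For each possible value $z$ of $c_S$, let $\mathcal L_z$ be a random list, independent of $S$, that is distributed as the output when $c_S=z$. By Lemma A.2, we accept with probability at most
$$\sum_z\Pr[\mathcal L_z\text{ hits }S]\ \le\ q^\ell\,2^\ell\, d^{-k/100}\ \le\ (2/q^2)^\ell\ \le\ 1/6 .$$

So we distinguish the two sources with advantage at least $1/3$. Now suppose that we are given an LWE challenge. Choose $j\in[d]$ uniformly and place the challenge in coordinate $j$. Generate the coordinates before $j$ as in the structured source, using the given vectors $b$ and secrets of our own. Generate the coordinates after $j$ uniformly. The differences of the acceptance probabilities telescope over $j$, so the advantage is at least $1/(3d)$. ∎

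## B From Sparse Sums to Regression

Let $\varphi$ be the standard Gaussian density, and set
$$\lambda=\sqrt{\log2k},\qquad\gamma=\lambda\sqrt k,\qquad\delta=\frac1{4k}.$$
Note that $\gamma\ge\lambda>0.83$. We transform the samples $(a,u)$ independently, without knowledge of $S$.

### B.1 Covariates

Let $f$ be the density of $\lambda Z\bmod1$ for $Z\sim N(0,1)$. By Poisson summation,
$$f(a)=\sum_{m\in\mathbb Z}\frac1\lambda\,\varphi\Big(\frac{a+m}\lambda\Big)=1+2\sum_{m\ge1}e^{-2\pi^2\lambda^2m^2}\cos(2\pi ma).$$
Hence $|f-1|\le2\sum_{m\ge1}(2k)^{-19m}\le\delta$. In particular, $(f-1+\delta)/\delta$ is a probability density on $\mathbb T$, bounded by $2$.

Given $a\in\mathbb T^d$, we do the following independently for each $j\in[d]$.

1. With probability $1-\delta$, set $\bar a_j=a_j$ and call $j$ *kept*. Otherwise, draw $\bar a_j$ from the density $(f-1+\delta)/\delta$.
2. Set $x_j=(\bar a_j+m)/\lambda$, where $m\in\mathbb Z$ is drawn with probability proportional to $\varphi((\bar a_j+m)/\lambda)$.

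Let $\mathcal K$ be the event that all $j\in S$ are kept.

**Lemma B.1.** *If $a$ is uniform, then $x\sim N(0,I)$, and $\Pr[\mathcal K\mid x]\ge1/2$ almost surely.*

*Proof.* The variables $\bar a_j$ are independent with density $(1-\delta)+(f-1+\delta)=f$. Step 2 samples from the conditional law of $Z$ given $\lambda Z\equiv\bar a_j$. So the $x_j$ are independent standard Gaussians.

The value $x_j$ determines $\bar a_j$, and step 2 does not use whether $j$ was kept. By Bayes' rule,
$$\Pr[j\text{ is kept}\mid x]=\frac{1-\delta}{f(\bar a_j)}\ge\frac{1-\delta}{1+\delta}\ge1-2\delta .$$
A union bound over $S$ gives $\Pr[\mathcal K\mid x]\ge1-2k\delta=1/2$. ∎

### B.2 Labels

Let $\omega:\mathbb R\to[0,1]$ be a function such that $0<\sum_{m\in\mathbb Z}\omega((u+m)/\gamma)\le W$ for all $u$. Given $u$, we draw $y$ from the coset $(u+\mathbb Z)/\gamma$ with probability proportional to $\omega(y)$. The output of the transformation is $(x,y)$.

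**Lemma B.2.** *Let $(a,u)$ be a sparse sum sample with noise level $\nu=s\gamma$, and let $y^*=\langle x,v_S\rangle+\zeta/\gamma$. Then $(x,y^*)\sim\mathcal D(v_S,I,s)$, and*
$$\Pr[y=y^*\mid x,y^*]\ge\frac{\omega(y^*)}{2W}.$$
*In particular, the law of $(x,y)$ is at least $\frac{\omega(y)}{2W}\,\mathcal D(v_S,I,s)$ as a measure.*

*Proof.* The noise $\zeta$ is independent of $(x,\mathcal K)$. By Lemma B.1, this gives the law of $(x,y^*)$ and the bound $\Pr[\mathcal K\mid x,y^*]\ge1/2$. On the event $\mathcal K$,
$$u\equiv\lambda\sum_{j\in S}x_j+\zeta=\gamma y^*\pmod 1 .$$
So $y^*$ lies in the coset, and it is chosen with probability at least $\omega(y^*)/W$. ∎

**Lemma B.3 (Gaussian window).** *Let $0<\sigma\le1/2$, $s=\sigma/\sqrt{1-\sigma^2}$, $\nu=s\gamma$, and $\omega(y)=e^{-y^2/2}$. If $\alpha\le1/(15\gamma)$, then the law of $(x,y)$ is an instance of Definition 1.1 with noise level $\sigma$ and $\beta^*=(1-\sigma^2)v_S$.*

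*Proof.* Comparing the sum with an integral, we may take $W=1+\sqrt{2\pi}\,\gamma\le4\gamma$. Write $z=\langle x,v_S\rangle$. The measure $\omega(y)\,\mathcal D(v_S,I,s)$ has total mass $(2+s^2)^{-1/2}\ge1/\sqrt3$. Its density is proportional to $e^{-Q/2}$, where
$$Q=\|x\|^2+\frac{(y-z)^2}{s^2}+y^2=\|x\|^2+\frac{z^2}{1+s^2}+\frac{1+s^2}{s^2}\Big(y-\frac z{1+s^2}\Big)^2 .$$
We have $s^2/(1+s^2)=\sigma^2$ and $1/(1+s^2)=1-\sigma^2$. So after normalization this measure is $\mathcal D(\beta^*,\Sigma,\sigma)$, with
$$\Sigma=I-\frac{v_Sv_S^\top}{2+s^2},\qquad\text{and hence}\qquad\tfrac12I\preceq\Sigma\preceq I .$$
By Lemma B.2, the law of $(x,y)$ is at least
$$\frac1{8\sqrt3\,\gamma}\,\mathcal D(\beta^*,\Sigma,\sigma)\ \ge\ \alpha\,\mathcal D(\beta^*,\Sigma,\sigma).$$
We take $(1-\alpha)\mathcal N$ to be the remainder. ∎

**Lemma B.4 (Flat window).** *Let $0<\sigma\le1/2$, $\nu=\sigma\gamma$, $R\ge2$, and $\omega=\mathbf 1_{[-R,R]}$. If $\alpha\le1/(6R\gamma)$, then the law of $(x,y)$ is within total variation distance $2e^{-R^2/4}$ of an instance of Definition 1.1 with noise level $\sigma$, $\Sigma=I$ and $\beta^*=v_S$.*

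*Proof.* Every coset has at least one and at most $2R\gamma+1\le3R\gamma$ points in the window. So we may take $W=3R\gamma$.

Let $\mathcal D=\mathcal D(v_S,I,\sigma)$. By Lemma B.2, the law of $(x,y)$ equals $\alpha\mathbf 1_{|y|\le R}\,\mathcal D+\mu$ for a nonnegative measure $\mu$. Its mass is $|\mu|=1-\alpha+\alpha\,\mathcal D(|y|>R)$. The distance to $\alpha\mathcal D+(1-\alpha)\mu/|\mu|$ is therefore at most $\alpha\,\mathcal D(|y|>R)$. This is at most $2e^{-R^2/4}$, since $y$ has variance at most $2$ under $\mathcal D$. ∎

### B.3 Putting everything together

Suppose that an algorithm solves the regression problem in time $T\ge d$. Let $q$ be a prime between $4M^{C+1}$ and $8M^{C+1}$. Constants below may depend on $C$. Since $M\ge\log d$, we may assume that $M$ is large.

In each proof we choose $k\le d^{0.98}/5$ and $\ell$ such that
$$300\,\ell\log q\le k\log d,\qquad M^{1/3}\le\ell\le M^2. \tag{B.1}$$
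We then show that if $T\le2^\ell$, the sparse sum problem with some noise level $\nu\ge\sigma\gamma$ can be solved in time $T^{O(1)}$, with a list of size at most $T$.

This implies $T\ge2^{\Omega(\ell)}$. Indeed, if $T\le 2^\ell$, then Proposition A.3 solves $\mathrm{LWE}(\ell,q,\tau)$ in time $T^{O(1)}$ with advantage at least $1/(3T)$. Here
$$\tau=\frac\nu{2\sqrt k}\ge\frac{\sigma\lambda}2\ge\frac{M^{-C}}4\ge\frac Mq\ge\frac{\sqrt\ell}q ,\qquad q\le\ell^{3C+4},$$
so Assumption 1.3 applies.

*Proof of Theorem 1.4.* Let $k$ be the largest integer such that $15\sqrt{k\log2k}\le1/\alpha$. Then $1\le k\le d^{0.98}/5$ and
$$k=\Theta\Big(\frac1{\alpha^2\log(1/\alpha)}\Big).$$
Let $\ell=\lfloor k\log d/(300\log q)\rfloor$. Since $\Omega(1/\alpha)\le k\le1/\alpha^2$, condition (B.1) holds.

Transform the sparse sum samples as in Lemma B.3 and run the regression algorithm. With probability at least $2/3$, its list contains a vector within $1/4+\sigma^2\le1/2$ of $v_S$. Hence
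$$T\ge2^{\Omega(\ell)}=d^{\Omega(k/\log M)}.\qquad∎$$

*Proof of Theorem 1.7.* For a small constant $c_1>0$, let
$$k=\Big\lceil\frac1{\alpha\sqrt{\log d}}\Big\rceil\le\frac2{\alpha\sqrt{\log d}},\qquad\ell=\Big\lfloor\frac{c_1\sqrt{\log d}}{\alpha\log M}\Big\rfloor,\qquad R=2\sqrt\ell .$$
We have $k\log d\ge\sqrt{\log d}/\alpha\ge\sqrt M$ and $\log q=O(\log M)$, so (B.1) holds. Moreover, $\log2k\le\log M$, and therefore
$$(6R\gamma)^2=144\,\ell k\log2k\le\frac{288\,c_1}{\alpha^2}\le\frac1{\alpha^2}.$$
So Lemma B.4 applies. If $T\le2^\ell$, the algorithm uses at most $2^\ell$ samples. Its input is then within total variation distance $2^\ell\cdot2e^{-\ell}\le1/6$ of a valid input. Thus its list hits $S$ with probability at least $1/2$, and $T\ge2^{\Omega(\ell)}$. ∎

*Proof of Remark 1.8.* Take $k$ and $\ell$ as in the proof of Theorem 1.4, and use the flat window with $R=2$ and $\nu=\sigma\gamma$. By Lemma B.2, $(x,y^*)\sim\mathcal D(v_S,I,\sigma)$ and
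$$\Pr[y=y^*]\ge\frac{\Pr[|y^*|\le2]}{12\gamma}\ge\frac1{15\gamma}\ge\alpha .$$
The rest of the proof is unchanged. ∎

## C The Algorithm

Let $t$ be the smallest even integer with $\sqrt t\ge10^6/\alpha$, and let $\sigma_0=1/(2\sqrt t)$. As before, $Z\sim N(0,1)$.

### C.1 A polynomial with a spike

**Lemma C.1.** *There is an explicit polynomial $p$ of degree at most $t$, with coefficients of magnitude $t^{O(t)}$, such that*

1. *$p(z)^2\ge1/3$ for $|z|\le1/\sqrt t$;*
2. *$\mathbb E\,p(sZ)^2\le9/(s\sqrt t)$ for $0<s\le3$.*

*Proof.* Let $H=(h_0,\dots,h_t)$ be the vector of orthonormal Hermite polynomials for $N(0,1)$. Define
$$p(z)=\frac{\langle H(0),H(z/3)\rangle}{\|H(0)\|^2}.$$
Since $h_j'=\sqrt j\,h_{j-1}$, we have $\|H'\|\le\sqrt t\,\|H\|$. Grönwall's inequality gives $\|H(z)-H(0)\|\le(e^{\sqrt t|z|}-1)\|H(0)\|$. So for $|z|\le1/\sqrt t$ we get $|p(z)-1|\le e^{1/3}-1\le0.4$, which proves the first claim.

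For the second claim, note that
$$\|H(0)\|^2=\sum_{i=0}^{t/2}\binom{2i}i4^{-i}\ge\sum_{i=1}^{t/2}\frac1{2\sqrt i}\ge\frac{\sqrt t}3 .$$
By orthonormality, $\mathbb E\,p(3Z)^2=\|H(0)\|^{-2}\le3/\sqrt t$. Finally, the density of $sZ$ is at most $3/s$ times the density of $3Z$. ∎

### C.2 Halving the error

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $\beta\in\mathbb R^d$ of degree at most $2t+4$, such that $\tilde{\mathbb E}1=1$ and
$$\tilde{\mathbb E}P^2\ge0\quad(\deg P\le t+2),\qquad\tilde{\mathbb E}\big[(1-\|\beta\|^2)P^2\big]\ge0\quad(\deg P\le t+1).$$
These are semidefinite constraints of size $(d+1)^{O(t)}$. By induction on the degree, the square of a monomial has pseudo-expectation at most $1$. By Cauchy–Schwarz, every monomial then has pseudo-expectation in $[-1,1]$.

Let $r(\beta)=(\beta-\beta^*)^\top\Sigma(\beta-\beta^*)$.

**Lemma C.2.** *Let $F$ be a univariate polynomial of degree at most $t+1$ that is nonnegative on $[0,4]$. Then $\tilde{\mathbb E}[F(r)L^2]\ge0$ for every affine function $L$.*

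*Proof.* By the Markov–Lukács theorem, $F(r)=r\,F_1(r)+(4-r)F_2(r)$, where $F_1$ and $F_2$ are sums of squares of degree at most $t$. The polynomial $r(\beta)$ is a sum of squares of affine functions, and
$$4-r(\beta)=(\beta-\beta^*)^\top(I-\Sigma)(\beta-\beta^*)+\|\beta+\beta^*\|^2+2(1-\|\beta^*\|^2)+2(1-\|\beta\|^2).$$
So $F(r)L^2$ is a sum of terms on which $\tilde{\mathbb E}$ is nonnegative. ∎

**Lemma C.3.** *Suppose that $\sigma\le\sigma_0$, and let $\rho\in(0,1)$. Using $n=(dt)^{O(t)}/\rho$ samples and time $\mathrm{poly}(n)$, one can compute $2^{O(1/\alpha)}$ vectors such that, with probability at least $1-\rho$, one of them is within $1/2$ of $\beta^*$.*

*Proof.* Add independent $N(0,\sigma_0^2)$ noise to all labels. The noise $\xi_i$ of the inliers now has standard deviation $s_0\in[\sigma_0,\sqrt2\sigma_0]$. Define
$$g(r)=\mathbb E\,p\Big(\sqrt{r+s_0^2}\;Z\Big)^2 .$$
This is a polynomial in $r$ of degree at most $t$. We have $g(r(\beta))=\mathbb E\,p(\langle x,\beta\rangle-y)^2$ for an inlier $(x,y)$, so $g(r(\beta))$ is a sum of squares in $\beta$. By Lemma C.1, for $r\in[0,4]$,
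$$g(r)\le18,\qquad r\,g(r)\le18/\sqrt t. \tag{C.1}$$

Let $G$ be the set of inliers, and let $G'=\{i\in G:|\xi_i|\le1/\sqrt t\}$. Each inlier lies in $G'$ with probability at least $0.8$. With probability at least $1-\rho$, the following two statements hold.

- $|G|\le2\alpha n$ and $|G'|\ge\alpha n/2$.
- The polynomials $\frac1{|G|}\sum_{i\in G}p(\langle x_i,\beta\rangle-y_i)^2$ and $g(r(\beta))$ have coefficient vectors within $\ell_1$-distance $\alpha/256$.

The first statement follows from Chernoff's bound. The second follows from Chebyshev's inequality, since there are at most $(d+1)^{2t}$ coefficients and each is an average of independent terms with variance $t^{O(t)}$.

Let $\eta=\alpha/16$ and $s_i=\tilde{\mathbb E}\,p(\langle x_i,\beta\rangle-y_i)^2\ge0$. By semidefinite programming, we find a pseudo-expectation that maximizes
$$\frac1n\sum_{i=1}^n\min\{s_i,\eta\}$$
up to additive error $\eta^2$.

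Compare it with the pseudo-expectation $P\mapsto(1-3\eta)\tilde{\mathbb E}P+3\eta P(\beta^*)$. Under this change, each term with $i\in G'$ becomes $\eta$ by Lemma C.1, and every other term decreases by at most $3\eta^2$. Near-optimality gives $\frac1n\sum_{i\in G'}(\eta-s_i)\le4\eta^2$, and so
$$\frac1n\sum_{i\in G}s_i\ \ge\ \frac{\alpha\eta}2-4\eta^2=\frac{\alpha^2}{64}.$$
The average of $s_i$ over $G$ is thus at least $\alpha/128$. By the bound on the coefficients, $\tilde{\mathbb E}\,g(r)\ge\alpha/256$.

Let $m=\tilde{\mathbb E}[g(r)\beta]/\tilde{\mathbb E}\,g(r)$. Since $g(r)$ is a sum of squares, $\tilde{\mathbb E}[g(r)(L-L(m))^2]\ge0$ for every affine $L$. That is,
$$\tilde{\mathbb E}[g(r)L^2]\ge L(m)^2\,\tilde{\mathbb E}\,g(r).$$
Combining this with (C.1) and Lemma C.2, we obtain
$$\|m-\beta^*\|^2\le2\,r(m)\le\frac{2\,\tilde{\mathbb E}[r\,g(r)]}{\tilde{\mathbb E}\,g(r)}\le\frac{2\cdot18\cdot256}{\alpha\sqrt t}\le\frac1{100}$$
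and
$$\tilde{\mathbb E}\,\beta\beta^\top\ \succeq\ \frac1{18}\,\tilde{\mathbb E}[g(r)\beta\beta^\top]\ \succeq\ \theta\,mm^\top,\qquad\text{where }\theta=\frac\alpha{4608}.$$

Let $V$ be spanned by the eigenvectors of $\tilde{\mathbb E}\,\beta\beta^\top$ with eigenvalue at least $\theta/100$. The trace is at most $1$, so $\dim V=O(1/\alpha)$. If $m_\perp$ is the component of $m$ orthogonal to $V$, then $\theta\|m_\perp\|^4\le\frac\theta{100}\|m_\perp\|^2$. Hence $\|m_\perp\|\le1/10$, and $\beta^*$ is within $1/5$ of its projection onto $V$.

We output a $1/4$-net of the unit ball of $V$. A grid gives such a net of size $2^{O(1/\alpha)}$. ∎

### C.3 Proof of Theorem 1.9

Let $\varepsilon=\alpha/10^4$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. If $c$ is small enough, then $\sigma\le c\alpha^2$ implies $2^J\sigma\le\sigma_0$ and $\sigma\le\varepsilon$.

Start with $\mathcal L_0=\{0\}$. For $j=0,\dots,J-1$, take fresh samples. For each $b\in\mathcal L_j$, apply Lemma C.3 with $\rho=1/(10J)$ to the pairs $(x,2^j(y-\langle x,b\rangle))$. For each output $w$, put $b+2^{-j}w$ into $\mathcal L_{j+1}$.

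If $\mathcal L_j$ contains a vector within $2^{-j}$ of $\beta^*$, then with probability at least $1-\rho$ the list $\mathcal L_{j+1}$ contains a vector within $2^{-j-1}$ of $\beta^*$. So with probability at least $0.9$, the list $\mathcal L=\mathcal L_J$ contains some $b^*$ with $\|b^*-\beta^*\|\le\varepsilon$. Its size is $2^{O(J/\alpha)}$.

It remains to shorten the list. We use the packing argument of [DKPPS21, Theorem 2.1], restricted to $\mathcal L$. Take $n=O(\alpha^{-2}\log(2|\mathcal L|))$ fresh samples, and let
$$E_b=\{i:|y_i-\langle x_i,b\rangle|\le3\varepsilon\}.$$
Call two vectors *far* if their distance exceeds $1/8$. Call $b\in\mathcal L$ *admissible* if there are weights $w^b\in[0,1]^n$, supported on $E_b$, such that

- their sum is $\alpha n/2$, and
- their sum over $E_{b'}$ is at most $\alpha^2n/32$ for every $b'\in\mathcal L$ far from $b$.

Admissibility is a linear program. We output a maximal set of pairwise far admissible vectors.

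An inlier lies in $E_{b^*}$ with probability at least $0.9$, since its residual is Gaussian with variance at most $2\varepsilon^2$. If $b'$ is far from $b^*$, the residual with respect to $b'$ has standard deviation at least $1/13$. So the inlier lies in $E_{b'}$ with probability at most $32\varepsilon\le\alpha/300$. By Chernoff's bound and a union bound over $\mathcal L$, the vector $b^*$ is admissible with probability at least $0.9$, using weights supported on inliers. By maximality, the output then contains a vector within $1/8+\varepsilon\le1/4$ of $\beta^*$.

Finally, let $b_1,\dots,b_N$ be pairwise far and admissible. For each sample $i$, considering the last $j'$ with $i\in E_{b_{j'}}$ shows that
$$\sum_jw^{b_j}_i\le1+\sum_{j<j'}w^{b_j}_i\,\mathbf 1[i\in E_{b_{j'}}].$$
Summing over $i$ gives $N\alpha/2\le1+(N\alpha)^2/64$. This fails for $N=\lceil3/\alpha\rceil$, so the output has at most $4/\alpha$ elements.

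The total running time is $2^{O(J/\alpha)}(dt)^{O(t)}=(d/\alpha)^{O(1/\alpha^2)}$. ∎
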